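\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,cite}

\newcommand{\ins}{\boldsymbol{\omega}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PoS}{\textsf{PoS}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\title{\Large \bf The Worst-Case Price of Security Is, up to a Constant,\\ the Approximation Threshold of $N-k$ Secure DC Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Security-constrained economic dispatch (SCED) seeks the cheapest dispatch that survives the outage of any $k$ lines. The price of security, introduced by Hajiesmaili, Cai and Mallada and computed by them for two buses, measures what this requirement costs an operator who solves SCED exactly. We ask what it costs an operator with limited computing time. We use the DC model, treat $k$ as part of the input, and assume that $k$ outages cannot disconnect the network and that every bus can cover its own demand. If the line limits differ by a factor of at most $\tau$, then scaling down the injections of ordinary economic dispatch gives a secure dispatch that keeps a fraction $1/(1+k\tau)$ of the savings over local generation. On some two-bus networks no secure dispatch keeps more. We prove that, for $\tau\le 2^{\sqrt k}$ and unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm that always returns a secure dispatch improves this guarantee by more than an absolute constant factor, even on instances where the ordinary dispatch is already secure. Under the Exponential Time Hypothesis, the same holds for identical lines and running time $2^{k^{1-\epsilon}}$ times a polynomial. For identical lines we also study the worst case of a given network over all instances. The fraction of savings lost is approximated within a factor of $25$ by single-outage distribution factors, whereas the fraction kept is NP-hard to approximate within $k^{1-\epsilon}$.
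\end{abstract}

\section{INTRODUCTION}

A system operator has to serve demand cheaply and to keep the network within its limits when equipment fails. Economic dispatch (ED) addresses the first task. Security-constrained economic dispatch (SCED) addresses both, either preventively, with one dispatch for all contingencies~\cite{alsac}, or correctively, with redispatch after the event~\cite{monticelli}. The $N-k$ criterion takes the contingencies to be all sets of at most $k$ lines.

Hajiesmaili, Cai and Mallada~\cite{hcm} proposed to measure the burden of preventive security by the \emph{price of security}, the ratio of the optimal costs of SCED and ED. They found its worst case for two buses, two lines and $k=1$, and asked for a characterization in general networks. They also pointed out that correlated failures will push operators beyond $N-1$ and make scheduling more conservative.

Beyond $N-1$, a second source of inefficiency appears. SCED has exponentially many constraints in $k$, so an operator who must guarantee security has to rely on a tractable sufficient condition. The price that is paid is then the price of that condition, which may exceed the price of security. The size of this excess decides whether a network with a low price of security can actually be operated cheaply.

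Much is known about handling the constraints in practice. There are mixed-integer methods for finding harmful outage sets~\cite{bv}, screening rules for pairs of outages~\cite{kt,thacker}, and reduced line limits that stand in for the $N-1$ constraints~\cite{gnb}. On the negative side, Soltan, Mazauric and Zussman~\cite{smz} prove hardness results for finding the failures that start the worst cascade. Lehmann, Grastien and Van Hentenryck~\cite{lgv} prove hardness of approximation for line switching, where the operator selects the open lines. Closest to our technique, Huang and Bryant~\cite{hb} show that finding extreme voltages in a resistor network with switches of unknown state is NP-complete. None of these works determines how well the optimal secure dispatch can be approximated, and we know of no other that does.

In this paper we answer that question up to a constant factor. We work in the DC model, with $k$ part of the input, without islanding, and with enough local generation to cover each demand. A dispatch is judged by its savings over purely local generation. If the line limits differ by a factor of at most $\tau$, dividing the ED injections by $1+k\tau$ is always secure. This \emph{scaling rule} treats every network as if it were the worst two-bus network.

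We obtain three results. First, for $\tau\le 2^{\sqrt k}$ the scaling rule is optimal among polynomial-time algorithms, up to an absolute constant, unless $\mathrm{P}=\mathrm{NP}$. Every such algorithm that always returns a secure dispatch keeps only a fraction $O(1/(k\tau))$ of the savings on some instances whose price of security is exactly one. A single cheap generator and a single load suffice. Second, under the Exponential Time Hypothesis, escaping this bound takes time essentially exponential in $k$, even when all lines are identical. Third, for identical lines we determine how far the general characterization sought in~\cite{hcm} can be carried for $N-k$. The worst-case fraction of savings that a network loses has a simple estimate that is accurate within a constant factor. Yet it is NP-hard to tell whether a network always keeps a constant fraction or sometimes keeps at most $k^{\epsilon-1}$.

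The form of the first result is borrowed from Roughgarden~\cite{rough}, who showed that the price of anarchy is the approximation threshold for designing networks for selfish users. Our proof builds a two-port network that passes almost all of a power transfer under suitable outages if a Boolean formula is satisfiable, and attenuates the transfer under every contingency if the formula is far from satisfiable. A cascade of such networks multiplies the gap. Their sizes can decrease geometrically along the cascade, which makes the final gap linear in $k$.

\section{System Model}
This section fixes the network model and the two dispatch problems, and adapts the price of security to $k$ outages.

\subsection{Power System}
The network is a graph $\G=(\mathcal V,\mathcal E)$ with $m$ arbitrarily oriented lines. Parallel lines are allowed. Line $e$ has susceptance $B_e>0$ and limit $\overline f_e>0$, and the \emph{limit ratio} is $\tau:=\max_e\overline f_e/\min_e\overline f_e$. The lines are \emph{identical} if $B_e=\overline f_e=1$ for all $e$. We assume that $k\ge1$ and that $\G$ is $(k+1)$-edge-connected. Inputs to algorithms are rational numbers written in binary.

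In the DC model, line $e=(x,y)$ carries $B_e(\theta_x-\theta_y)$, where $\theta$ denotes the bus angles. For a balanced injection $\mathbf p$ and a set $S$ of outaged lines, $f^S_e(\mathbf p)$ is the flow on $e\notin S$ in $\G-S$. We omit $S$ when it is empty. A \emph{transfer} injects power at one bus and withdraws it at another, and $\bchi_e$ is the unit transfer from the tail of $e$ to its head.

An instance $\ins=(\boldsymbol\alpha,\overline{\mathbf q},\mathbf d)$ lists positive marginal costs, generation capacities and nonnegative demands, with $\mathbf d\ne\mathbf 0$. Throughout, we assume $\overline{\mathbf q}\ge\mathbf d$, as in the numerical study of~\cite{hcm}. The local supply may be an expensive backup unit or load shedding. We write $\kappa:=\max_v\alpha_v/\min_v\alpha_v$.

\subsection{Economic Dispatch with and without Security}
The preventive $N-k$ problem is
\begin{align*}
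\textsf{SCED}_k:\ \min_{\mathbf q}\ \ &\boldsymbol\alpha^{\mathsf T}\mathbf q\\
\text{s.t.}\ \ &\mathbf 0\le\mathbf q\le\overline{\mathbf q},\quad \mathbf 1^{\mathsf T}(\mathbf q-\mathbf d)=0,\\
&|f_e^S(\mathbf q-\mathbf d)|\le\overline f_e,\quad |S|\le k,\ e\notin S.
\end{align*}
Its feasible points are called \emph{$N-k$ secure}. The problem \textsf{ED} keeps only $S=\emptyset$. The optimal values are $c^\star_k$ and $c^\star_{\textsf{ed}}$.

\subsection{Price of Security}
The \emph{savings} of a dispatch $\mathbf q$ are $\boldsymbol\alpha^{\mathsf T}(\mathbf d-\mathbf q)$, which is the benefit that it draws from the network. Let $s^\star_k$ and $s^\star_{\textsf{ed}}$ be the savings at the two optima.

\begin{definition}
The \emph{price of security} and the \emph{savings ratio} of an instance are
\[
\PoS_k(\ins):=\frac{c^\star_k}{c^\star_{\textsf{ed}}},\qquad \rho_k(\ins):=\frac{s^\star_{\textsf{ed}}}{s^\star_k},
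\]
where $0/0:=1$. The \emph{worst-case savings ratio} of a network is $\rho_k(\G):=\sup_{\ins}\rho_k(\ins)$.
\end{definition}

The following elementary lemma relates these quantities and supplies our benchmark.

\begin{lemma}\label{lem:base}
The ratio $\rho_k(\G)$ equals the maximum of $|f_e^S(\mathbf p)|/\overline f_e$ over $|S|\le k$, $e\notin S$, and balanced $\mathbf p$ that respect the line limits in the intact network. Moreover, $\rho_k(\G)\le1+k\tau$ and
\begin{equation}\label{eq:pos}
\PoS_k(\ins)\le\kappa-\frac{\kappa-1}{\rho_k(\ins)}.
\end{equation}
If $\mathbf q^{\textsf{ed}}$ solves \textsf{ED}, then $\mathbf d+(\mathbf q^{\textsf{ed}}-\mathbf d)/(1+k\tau)$ is $N-k$ secure and saves $s^\star_{\textsf{ed}}/(1+k\tau)$.
\end{lemma}

Our lower bounds use \emph{single-transfer instances}. Here a bus $a_0$ has cost $1$ and capacity $D$, and a bus $b_0$ has demand $D$ and capacity $D$. All other demands and capacities are zero, and all other costs equal $\kappa>1$. A dispatch is a transfer of $y\in[0,D]$ from $a_0$ to $b_0$, and it saves $(\kappa-1)y$.

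If the full transfer $D$ is feasible for \textsf{ED}, then \eqref{eq:pos} is an equality. This is the form of the two-bus formula in~\cite{hcm}. In particular, join two buses by $k$ lines with $B_e=\overline f_e=\tau$ and one line with $B_e=\overline f_e=1$, and let $D=1+k\tau$. This instance attains both upper bounds of Lemma~\ref{lem:base}.

\section{Analysis of General Topologies}
We first describe a family of networks and its properties, and then draw the consequences for dispatch and for the worst-case price. The proofs are collected in the Appendix.

A \emph{3CNF-5 formula} has three distinct variables in every clause, and every variable occurs in exactly five clauses. With $\nu$ variables it has $5\nu/3$ clauses. We call it \emph{$\delta$-unsatisfiable} if every assignment violates at least a fraction $\delta$ of the clauses. We use the PCP theorem in the form given by Feige~\cite[Prop.~2.1.2]{feige}: for some rational $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable from $\delta$-unsatisfiable 3CNF-5 formulas. Fix such a $\delta$ and put
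\[
\sigma:=1-\delta/12.
\]

\subsection{Impact of Outages on a Single Stage}
We design networks from two kinds of \emph{links}, called \emph{trunks} and \emph{switches}, each with a nominal susceptance. Fix an integer $R\ge100/\delta$. In a \emph{state}, any set of switches may be open, and every other link has between $1-1/R$ and $1$ times its nominal susceptance. A state is \emph{nominal} if these links have exactly their nominal values, and \emph{intact} if in addition no switch is open. Later each trunk will be built from many parallel lines, so that every contingency produces a state.

The \emph{stage} of a 3CNF-5 formula $\Phi$ with $\nu$ variables, at scale $w>0$, has input buses $a,b$ and output buses $a',b'$. It also has one bus for each literal, each clause and each variable. Clause and variable buses are called \emph{selectors}. The literals of a clause bus are those of its clause, and the literals of a variable bus $x$ are $x$ and $\bar x$, in any fixed order. The links are as follows.
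\begin{center}\small
\begin{tabular}{llll}
\hline
From & To & Kind & Nominal\\
\hline
$a$ & each clause bus & trunk & $w$\\
$b$ & each variable bus & trunk & $w$\\
each selector & its first literal & trunk & $Rw$\\
each selector & its other literals & switch & $R^2w$\\
each literal & $b'$ & trunk & $R^3w$\\
each literal & $a'$ & switch & $R^4w$\\
\hline
\end{tabular}
\end{center}
There are at most $3\nu$ selectors and at most $7\nu$ switches. Each literal is adjacent to at most six selectors.

A \emph{termination} is a link between $a'$ and $b'$ of susceptance $\Gamma\ge R^5\nu w/4$. The \emph{gain} $\lambda$ is the flow from $a'$ to $b'$ on the termination under a unit transfer from $a$ to $b$.

\begin{lemma}\label{lem:gain}
The following hold for every termination.
\begin{enumerate}
\item[(i)] If $\Phi$ is $\delta$-unsatisfiable, then $|\lambda|\le\sigma^2$ in every state.
\item[(ii)] If $\Phi$ is satisfiable, then $\lambda\ge1-20/R$ in a nominal state that depends only on a satisfying assignment.
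\item[(iii)] In the intact state, $|\lambda|\le\sigma^2$ for every $\Phi$.
\end{enumerate}
\end{lemma}

Informally, power follows the strongest closed link at each bus. A gain near one requires the injection at $a$ to be steered to $a'$ and the withdrawal at $b$ to be steered to $b'$. Almost every clause must then have a literal tied to $a'$, while almost no variable has both literals tied to $a'$.

We must also keep outages from concentrating the transfer on a few links inside the stage. The next lemma rules this out.

\begin{lemma}\label{lem:spread}
The following hold in every state.
\begin{enumerate}
\item[(i)] The effective susceptance of the stage between $a$ and $b$ is at least $\nu w/4$.
\item[(ii)] Attach a termination and, optionally, a link of any susceptance between $a$ and $b$. Suppose that a balanced injection has magnitude at most $F$ at each selector and literal, and at most $\nu F$ at each of $a,b,a'$. Then every link of the stage carries at most $40F$.
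\end{enumerate}
\end{lemma}

\subsection{Impact of Cascading the Stages}
Fix $D>0$ and positive integers $t$ and $\nu_{t+1}$. For $1\le j\le t$, let $\nu_j$ be the least multiple of $\nu$ with
\begin{equation}\label{eq:nu}
\nu_j\ge40D\sigma^{j-1}.
\end{equation}
For $1\le j\le t+1$, put $W_j:=R^{5(j-t-2)}$ and $w_j:=W_j/\nu_j$.

Stage $j$ of the \emph{cascade} is the stage of $\nu_j/\nu$ variable-disjoint copies of $\Phi$, at scale $w_j$. Its inputs are $a_{j-1},b_{j-1}$ and its outputs are $a_j,b_j$. Taking copies preserves both satisfiability and $\delta$-unsatisfiability. Finally, $a_t$ and $b_t$ are joined by a \emph{final trunk} of nominal susceptance $W_{t+1}$ and by a switch $g$ of nominal susceptance $w_{t+1}$.

\begin{lemma}\label{lem:cascade}
Apply a transfer of $D$ from $a_0$ to $b_0$.
\begin{enumerate}
\item[(i)] Suppose that $\Phi$ is $\delta$-unsatisfiable or that the state is intact. Then every link of every stage carries at most $1$, the final trunk carries at most $\sigma^{2t}D$, and $g$ carries at most $2\sigma^{2t}D/\nu_{t+1}$.
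\item[(ii)] If $\Phi$ is satisfiable, then in some nominal state with at most $7\sum_{j\le t}\nu_j$ open switches, $g$ carries at least $(1-20/R)^tD/(1+\nu_{t+1})$.
\end{enumerate}
\end{lemma}

Each stage only has to be large enough for the attenuated transfer that reaches it in case (i). For this reason the outage set in case (ii) has size $O(D+t\nu)$. Stages of equal size would require order $tD$ outages, and the resulting bound would not be tight.

To obtain a power network, put $M:=Rk^2$ and call $M$ equal parallel lines a \emph{bundle}. We use two realizations.
\begin{itemize}
\item In the \emph{compact realization}, each trunk is one bundle and each switch is one line, with the nominal total susceptance.
\item The \emph{identical-line realization} uses the fact that every nominal susceptance is $1/X$ for an integer $X\ge2$. A trunk is a series chain of $MX$ bundles of unit lines. A switch is one unit line, its \emph{single line}, followed by a chain of $M(X-1)$ such bundles.
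\end{itemize}
In both cases the bundles connect all buses, so the network is $M$-edge-connected. Every line may fail. A set of at most $k^2$ outages removes at most a fraction $1/R$ of any bundle, and therefore produces a state. A nominal state is produced by one outage per open switch.

\subsection{Impact of Limited Computation}
Lemmas~\ref{lem:gain}--\ref{lem:cascade} lead to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eta>0$ with the following property. Fix a rational $\kappa>1$ and an integer function $\tau=\tau(k)$, computable in time polynomial in $k$, with $1\le\tau\le2^{\sqrt k}$. Given $k$, a $(k^2+1)$-edge-connected network with limit ratio $\tau$, and a single-transfer instance $\ins$ whose full transfer is feasible for \textsf{ED}, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] $\PoS_k(\ins)=1$, and the full transfer is even $N-k^2$ secure.
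\item[(b)] $\rho_k(\ins)\ge\eta k\tau$, and hence
\[
\PoS_k(\ins)\ge\kappa-\frac{\kappa-1}{\eta k\tau}.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:base}, the savings ratio always lies in $[1,1+k\tau]$. Up to the constant $\eta$, Theorem~\ref{thm:main} says that the two ends of this interval cannot be told apart efficiently. Equal line limits are the case $\tau=1$.

To state what this means for an operator, call an algorithm \emph{safe} if it always returns an $N-k$ secure dispatch. Call a dispatch \emph{poor} if $s^\star_k>0$ and the dispatch saves at most $s^\star_k/(\eta k\tau)$. The Exponential Time Hypothesis (ETH) states that, for some $\xi>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{\xi n})$.

\begin{corollary}\label{cor:alg}
Let $\tau$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, every safe polynomial-time algorithm returns a poor dispatch on infinitely many instances with $\PoS_k(\ins)=1$.
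\item[(ii)] Consider any sound system of $N-k$ security certificates that have polynomial size, include the dispatch, and can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, there are infinitely many instances with $\PoS_k(\ins)=1$ on which only poor dispatches can be certified.
\item[(iii)] Under ETH, for every $\epsilon\in(0,1)$, the conclusion of (i) holds on networks with identical lines for all safe algorithms whose running time is $2^{k^{1-\epsilon}}$ times a polynomial in the input size.
\end{enumerate}
\end{corollary}

Thus the best polynomial-time approximation ratio for the savings is $\Theta(k\tau)$ in this range of $\tau$, unless $\mathrm P=\mathrm{NP}$. Part (ii) covers screening bounds and dual solutions of polynomial-size relaxations, however long it takes to find them. The networks in part (iii) can be handled exactly by enumeration in time $m^{O(k)}=2^{k^{1+o(1)}}$. On those networks, beating the scaling rule by more than a constant factor is nearly as hard as solving the problem exactly.

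\subsection{Impact of Demands and Costs}
The worst-case analysis in~\cite{hcm} lets the demands and capacities vary. Taking a worst case could make the problem easier, since it discards the cancellations of one particular transfer. The next theorem shows that the difficulty remains.

\begin{theorem}\label{thm:worst}
There is an absolute constant $C$ such that the following holds for every $\epsilon\in(0,1)$ and rational $\kappa>1$. Given $k$, a $(k+1)$-edge-connected network $\G$ with identical lines, and a single-transfer instance $\ins$ whose full transfer is feasible for \textsf{ED}, it is NP-hard to distinguish between
\begin{enumerate}
\item[(a)] $\rho_k(\G)\le C$ and $\PoS_k(\ins)=1$;
\item[(b)] $\rho_k(\G)\ge\rho_k(\ins)\ge k^{1-\epsilon}$.
\end{enumerate}
\end{theorem}

The theorem also applies when the costs are held fixed, as they are in~\cite{hcm}. By \eqref{eq:pos}, the supremum of $\PoS_k$ over all $\overline{\mathbf q}\ge\mathbf d$ is at most $\kappa-(\kappa-1)/C$ in case (a). In case (b) it is at least $\kappa-(\kappa-1)k^{\epsilon-1}$. So, unless $\mathrm P=\mathrm{NP}$, the two-bus formula has no extension to general networks and general $k$ that can be evaluated in polynomial time.

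A coarser characterization does exist. For distinct lines $h$ and $e$, the line outage distribution factor is
\[
L_{he}:=\frac{f_h(\bchi_e)}{1-f_e(\bchi_e)}.
\]
Let $\Lambda_k$ be the maximum, over $h$, of the sum of the $k$ largest values $|L_{he}|$ with $e\ne h$. It is computed from single-outage data by sorting.

\begin{theorem}\label{thm:loss}
Every $(k+1)$-edge-connected network with identical lines satisfies
\[
\tfrac1{25}\min\{1,\Lambda_k\}\ \le\ 1-\frac1{\rho_k(\G)}\ \le\ \min\{1,\Lambda_k\}.
\]
\end{theorem}

The upper bound applies a standard diagonal-dominance argument, like the one for cumulative coherence in~\cite{tropp}, to the multiple-outage formula of~\cite{guler}. The lower bound shows that this argument loses only a constant factor.

Theorems~\ref{thm:worst} and~\ref{thm:loss} describe two regimes for identical lines. If $\rho_k(\G)\le1.02$, then $\Lambda_k\le1/2$, which certifies $\rho_k(\G)\le2$ in polynomial time for every $k$. Once the worst-case ratio is allowed to reach the constant $C$, even the bound $\rho_k(\G)<k^{1-\epsilon}$ is hard to establish.

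\section{Conclusions and Future Directions}
We showed that the worst-case price of $N-k$ security also measures the limit of efficient preventive dispatch. Under the assumptions of Corollary~\ref{cor:alg}, an operator who must guarantee security in polynomial time sometimes keeps only the two-bus share of the savings, up to a constant, on instances where security is free.

These results are asymptotic in $k$, and we have not optimized the constants. For fixed $k$, SCED is a linear program of polynomial size. Our networks also have many parallel circuits and are not planar in general. It would be valuable to know whether planar networks admit a better approximation, and whether a bounded limit ratio permits an approximation scheme whose running time is a function of $k$ and the accuracy times a fixed polynomial. Another open question is the value of $\rho_k(\G)$, between $1.02$ and $C$, at which the hardness in Theorem~\ref{thm:worst} begins.

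\appendix

We use four standard facts about connected linear networks~\cite[Ch.~2]{lp}.
\begin{enumerate}
\item[(F1)] The angle at a bus without injection is the susceptance-weighted average of its neighbors' angles. The angles on a set of such buses therefore lie between the extreme angles on its boundary.
\item[(F2)] A DC flow is acyclic. Hence no line, and no set of parallel lines, carries more than the total positive injection.
\item[(F3)] A subnetwork that meets the rest in two buses, and has no other injections, acts as one line. The reciprocal of its effective susceptance is the minimum of the energy $\sum_e f_e^2/B_e$ over unit flows between the two buses.
\item[(F4)] The angle difference across one pair of buses under a unit transfer across a second pair is symmetric in the two pairs. By (F1), its magnitude is at most the reciprocal of the effective susceptance across either pair.
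\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:base}}
Let $r\ge1$ be the maximum in the statement. The intact flows, restricted to $\G-S$, are the DC flows of the injection $\mathbf p-\sum_{e\in S}f_e(\mathbf p)\bchi_e$. Hence, for $h\notin S$,
\begin{equation}\label{eq:outage}
f_h^S(\mathbf p)=f_h(\mathbf p)+\sum_{e\in S}f_e(\mathbf p)f_h^S(\bchi_e).
\end{equation}
By (F2), $|f_h^S(\bchi_e)|\le1$, so $r\le1+k\tau$.

For any $r'\ge r$, the dispatch $\mathbf d+(\mathbf q^{\textsf{ed}}-\mathbf d)/r'$ satisfies all line constraints. It satisfies the generation constraints because it is a convex combination of $\mathbf d$ and $\mathbf q^{\textsf{ed}}$. It saves $s^\star_{\textsf{ed}}/r'$. This proves the last claim and $\rho_k(\G)\le r$.

Conversely, write a signed normalized flow that attains $r$ as $\mathbf u^{\mathsf T}\mathbf p$, with $\mathbf u^{\mathsf T}\mathbf p^\star=r$. Take $\alpha_v=1+\|\mathbf u\|_\infty-u_v$, $d_v=|p^\star_v|$ and $\overline{\mathbf q}=2\mathbf d$. An injection $\mathbf p$ then saves $\mathbf u^{\mathsf T}\mathbf p$. Thus $s^\star_{\textsf{ed}}\ge r$ and $s^\star_k\le1$.

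Finally, with $\rho=\rho_k(\ins)$ we have
\[
c^\star_k=(1-1/\rho)\,\boldsymbol\alpha^{\mathsf T}\mathbf d+c^\star_{\textsf{ed}}/\rho .
\]
Since $\boldsymbol\alpha^{\mathsf T}\mathbf d\le\kappa c^\star_{\textsf{ed}}$, this gives \eqref{eq:pos}.

\subsection{Proof of Lemma~\ref{lem:gain}}
Let $\phi$ be the angles with $\phi_{a'}=1$, $\phi_{b'}=0$ and no injection elsewhere. Then $0\le\phi\le1$. Let $\gamma$ be the flow from $a'$ into the stage, so that $0\le\gamma\le2\nu R^4w$. A unit transfer from $a'$ to $b'$ has angles $\phi/(\Gamma+\gamma)$. By (F4),
\begin{equation}\label{eq:gain}
\lambda=\frac{\Gamma}{\Gamma+\gamma}(\phi_a-\phi_b),\qquad 1-\frac8R\le\frac{\Gamma}{\Gamma+\gamma}\le1.
\end{equation}
Below, ``weight'' refers to the averages in (F1).

\textbf{Part (i).} At a selector, the trunk to $a$ or $b$ has weight at most $2/R$. The selector's angle is therefore within $2/R$ of the interval spanned by its literals. At $a$, each clause bus has at least $1-1/R$ times the uniform weight, so $\phi_a$ is within $1/R$ of the uniform average over the clause buses. The same holds for $b$ and the variable buses. Consequently $\phi_a-\phi_b\le Q+6/R$, where
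\[
Q:=\mathop{\mathrm{avg}}_{\text{clauses }K}\ \max_{\ell\in K}\phi_\ell-\mathop{\mathrm{avg}}_{\text{variables }x}\min\{\phi_x,\phi_{\bar x}\}.
\]

For $z\in[0,1]$, call a literal \emph{high} if its angle exceeds $z$. Let $\mu(z)$ be the fraction of clauses with a high literal, and let $\beta(z)$ be the fraction of variables with two high literals. Then $Q=\int_0^1(\mu-\beta)\,dz$.

Fix $z$. For every variable with exactly one high literal, make that literal true, and assign the other variables arbitrarily. A clause with a high literal is satisfied unless it contains a variable with two high literals. There are at most $5\beta\nu$ clauses of the latter kind, which is a fraction $3\beta$. So $\mu\le1-\delta+3\beta$. Together with $\mu\le1$, this yields
\[
\mu\le\tfrac23+\tfrac13(1-\delta+3\beta)=1-\delta/3+\beta .
\]
Therefore
\[
\phi_a-\phi_b\le1-\delta/3+6/R\le1-\delta/6\le\sigma^2.
\]
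The argument used only $0\le\phi\le1$ and the averaging property at $a$, $b$ and the selectors. Applied to $1-\phi$, it gives the same bound for $\phi_b-\phi_a$. Now use \eqref{eq:gain}.

\textbf{Part (ii).} Given a satisfying assignment, open the switches from false literals to $a'$, from clause buses to false literals, and from variable buses to true literals.

At a true literal, the neighbors other than $a'$ have total weight at most $(R^3+6R^2)/R^4\le2/R$. Its angle is thus at least $1-2/R$. At a false literal, the neighbors other than $b'$ have total weight at most $6R^2/R^3$. Its angle is thus at most $6/R$.

Consider a clause bus. If its first literal is true, then its only neighbor that is not a true literal is $a$, of weight at most $1/R$. Otherwise it has a closed switch to a true literal, and the neighbors that are not true literals have total weight at most $(1+R)/R^2\le2/R$. In both cases its angle is at least $1-4/R$. The same reasoning, with false literals in place of true ones, shows that each variable bus has angle at most $8/R$.

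Hence $\phi_a-\phi_b\ge1-12/R$, and \eqref{eq:gain} gives $\lambda\ge1-20/R$.

\textbf{Part (iii).} With all switches closed, the computation for true literals shows that every literal has angle at least $1-2/R$. By (F1), so do $a$ and $b$. Thus $|\lambda|\le2/R\le\sigma^2$.

\subsection{Proof of Lemma~\ref{lem:spread}}
\textbf{Part (i).} Using trunks only, send one unit from $a$ to $b'$, split equally among the clause buses. Send it on from $b'$ to $b$, split equally among the variable buses. Each trunk at a selector carries at most $1/\nu$, and each trunk at $b'$ carries at most $6/\nu$. The energy is at most
\[
\frac{3+3/R+72/R^3}{(1-1/R)\,\nu w}\le\frac4{\nu w},
\]
and (F3) gives the claim.

\textbf{Part (ii).} By scaling, assume $w=F=1$, and set $\theta_{b'}=0$. The total positive injection is at most the sum of the magnitudes at buses other than $b'$, which is at most $8\nu$. Applying (F2) to the termination gives
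\[
X_3:=|\theta_{a'}|\le32/R^5.
\]
Let $X_0$, $X_1$ and $X_2$ be the largest values of $|\theta|$ on $\{a,b\}$, on the selectors and on the literals, respectively. The \emph{forward} links of a bus are the trunks and closed switches that leave it in the table. In each of the next three steps we take a bus that attains the maximum. By negating all injections if necessary, we may assume that its angle is nonnegative.

\emph{Step 1.} The input bus with angle $X_0$ receives no power through the optional link. If $X_0>X_1$, each of its at least $\nu$ trunks carries away at least $(X_0-X_1)/2$. Its injection is at most $\nu$, so $X_0\le X_1+2$.

\emph{Step 2.} The selector with angle $X_1$ receives at most $1$ by injection and at most $2$ from its input bus. If $X_1>X_2$, all its forward links carry power away, and its forward trunk carries at least $R(X_1-X_2)/2$. So $X_1\le X_2+6/R$.

\emph{Step 3.} Consider the literal with angle $X_2$ and a selector that sends power to it. This selector has angle above $X_2$, so all its forward links carry power away. It receives at most $1$ by injection and, by Steps 1 and 2, at most $3$ from its input bus. It therefore sends at most $4$ to the literal, which receives at most $1+6\cdot4=25$ from its injection and its selectors. If $X_2>X_3$, the literal's forward links carry power away, and its trunk to $b'$ carries at least $R^3X_2/2$. So $X_2\le\max\{X_3,50/R^3\}=50/R^3$.

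It follows that $X_1\le7/R$ and $X_0\le2+7/R$. Each trunk at $a$ or $b$ thus carries at most $X_0+X_1\le3$.

For the other links, suppose that a bus sends a net amount $J$ through its forward links. Its angle is a weighted average of the angles of its forward neighbors, plus $J$ divided by the total forward susceptance. A forward link of susceptance $B$ therefore carries at most $|J|+B\Delta$, where $\Delta$ is the largest angle difference among those neighbors.

At a selector, $|J|\le4$, and the bound is $4+2R^2X_2\le5$. At a literal, $|J|\le1+6\cdot5=31$, and the bound is $31+R^4X_3\le40$.

\subsection{Proof of Lemma~\ref{lem:cascade}}
The part of the cascade after stage $j$ meets the rest only in $a_j$ and $b_j$. Its effective susceptance is at least $W_{j+1}/4=R^5\nu_jw_j/4$. For $j<t$ this follows from Lemma~\ref{lem:spread}(i) and (F3), and for $j=t$ it is provided by the final trunk. This part therefore acts as a termination of stage $j$.

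Let $I_j$ be the flow through it, and put $I_0=D$. Then
\begin{equation}\label{eq:rec}
I_j=\lambda_jI_{j-1},
\end{equation}
where $\lambda_j$ is the gain of stage $j$. By Lemma~\ref{lem:spread}(ii), each link of stage $j$ carries at most
\begin{equation}\label{eq:link}
40\,|I_{j-1}|/\nu_j.
\end{equation}
The flow $I_t$ divides between the final trunk and $g$ in proportion to their susceptances. The share of $g$ is at most $2/\nu_{t+1}$ in every state. It equals $1/(1+\nu_{t+1})$ in a nominal state with $g$ closed.

In case (i), Lemma~\ref{lem:gain} gives $|I_j|\le\sigma^{2j}D$, and \eqref{eq:link} is at most $1$ by \eqref{eq:nu}. In case (ii), put every stage in the state of Lemma~\ref{lem:gain}(ii) and keep $g$ closed. Then $I_t\ge(1-20/R)^tD$.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\Phi$ have $\nu$ variables. For a given $k$, let $t$ be the least positive integer with $\sigma^t\le1/(k\tau)$. We choose $k$ so that
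\begin{equation}\label{eq:budget}
14\,t\nu\le k.
\end{equation}
Since $t=O(\log(2k\tau))=O(\sqrt k)$, a sufficiently large constant multiple of $\nu^2$ will do. Set
\[
D:=\frac{(1-\sigma)k}{560},\qquad R:=\max\{\lceil100/\delta\rceil,40t\},
\]
and $\nu_{t+1}:=1$.

Use the compact realization. Give $g$ the limit $1/\tau$ and all other lines the limit $1$, and take the single-transfer instance from $a_0$ to $b_0$. The number of lines is polynomial in $k$, and each susceptance has $O(t\log R+\log k)$ bits. The reduction thus takes polynomial time.

No line carries more than the link to which it belongs, and $2\sigma^{2t}D\le1/\tau$. So, whenever Lemma~\ref{lem:cascade}(i) applies, the full transfer respects all limits. In particular, it is feasible for \textsf{ED}.

\textbf{Case 1:} $\Phi$ is $\delta$-unsatisfiable. Every set of at most $k^2$ outages produces a state, and Lemma~\ref{lem:cascade}(i) applies to it. This is case (a).

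\textbf{Case 2:} $\Phi$ is satisfiable. By \eqref{eq:budget} and the definition of $\nu_j$,
\[
7\sum_{j\le t}\nu_j\le\frac{280D}{1-\sigma}+7t\nu\le k.
\]
The state in Lemma~\ref{lem:cascade}(ii) is therefore produced by at most $k$ outages. Since $(1-20/R)^t\ge1-20t/R\ge1/2$, a transfer $y$ then puts at least $y/4$ on $g$. Every secure transfer satisfies $y\le4/\tau$, and so
\[
\rho_k(\ins)\ge D\tau/4=\eta k\tau,\qquad \eta:=(1-\sigma)/2240.
\]
Equality in \eqref{eq:pos} gives the bound on $\PoS_k(\ins)$. This is case (b).

\subsection{Proof of Corollary~\ref{cor:alg}}
Consider the instances just constructed. If $\Phi$ is satisfiable, no transfer above $4/\tau$ is secure. If $\Phi$ is $\delta$-unsatisfiable, then $\PoS_k(\ins)=1$, and a transfer is poor exactly when it is at most $4/\tau$.

Suppose that a safe algorithm returns a poor dispatch on only finitely many instances with $\PoS_k(\ins)=1$. Comparing its output with $4/\tau$ then separates the two cases for all large formulas. This proves (i). Likewise, a certified transfer above $4/\tau$ is a short proof that $\Phi$ is unsatisfiable. If all large $\delta$-unsatisfiable formulas had one, then $\mathrm{NP}=\mathrm{coNP}$. This proves (ii).

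For (iii), we use Dinur's theorem~\cite{dinur} that satisfiability instances of size $n$ have a PCP verifier with $\log_2(n\,\mathrm{polylog}\,n)$ random bits, constantly many queries, perfect completeness and soundness $1/2$. The standard conversion to 3CNF-5~\cite{py,feige} increases the size by a constant factor. Taking our constant $\delta$ small enough, a 3SAT formula with $n$ clauses therefore reduces to a satisfiable or $\delta$-unsatisfiable 3CNF-5 formula with $\nu=n\,\mathrm{polylog}\,n$ variables.

With $\tau=1$ we have $t=O(\log k)$, so \eqref{eq:budget} holds for some $k=O(\nu\log\nu)$. Use the identical-line realization, to which the analysis of Cases 1 and 2 applies unchanged. Since $R=O(\log k)$, the network has size $k^{O(\log\log k)}$. An algorithm that violates (iii) would thus solve 3SAT with $n$ clauses in time $2^{o(n)}$. By the sparsification lemma~\cite{ipz}, this contradicts ETH.

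\subsection{Proof of Theorem~\ref{thm:worst}}
By taking copies of $\Phi$, we may assume that $\nu$ is large in terms of $\epsilon$. Set
\[
D:=\nu^{\lceil3/\epsilon\rceil},\qquad R:=\left\lceil\frac{240}{\epsilon(1-\sigma)}\right\rceil\ge\frac{100}{\delta}.
\]
Let $t$ be the least integer with $40D\sigma^t\le\nu$. Put $\nu_{t+1}:=\nu$ and $k:=7\sum_{j\le t}\nu_j$.

For all $j\le t+1$, we have $40D\sigma^{j-1}\le\nu_j\le80D\sigma^{j-1}$. The sequence $\nu_j$ is nonincreasing, and
\begin{equation}\label{eq:ratio}
\frac{\nu_i}{\nu_j}\le2\sigma^{i-j},\qquad D\le k\le\frac{560D}{1-\sigma}.
\end{equation}
Also, $1\le t\le2\ln D/(1-\sigma)$. As $R$ is a constant, the identical-line realization $\G$ has polynomial size. Let $\ins$ be the single-transfer instance from $a_0$ to $b_0$.

Whenever Lemma~\ref{lem:cascade}(i) applies, the full transfer respects all limits. Indeed, $g$ carries at most $2\sigma^{2t}D/\nu\le1$, and the final trunk spreads at most $D$ over at least $M/2\ge D$ lines in each bundle. So the full transfer is feasible for \textsf{ED}, and $\PoS_k(\ins)=1$ if $\Phi$ is $\delta$-unsatisfiable.

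\textbf{Case 1:} $\Phi$ is satisfiable. We have
\[
(1-20/R)^t\ge e^{-40t/R}\ge D^{-\epsilon/3}.
\]
By Lemma~\ref{lem:cascade}(ii) and \eqref{eq:ratio}, for large $\nu$,
\[
\rho_k(\ins)\ge\frac{D^{1-\epsilon/3}}{1+\nu}\ge\tfrac12D^{1-2\epsilon/3}\ge k^{1-\epsilon}.
\]

\textbf{Case 2:} $\Phi$ is $\delta$-unsatisfiable. Let $\mathbf p$ be any balanced injection that respects the limits in the intact network. It may be nonzero inside the chains. Let $|S|\le k$. By \eqref{eq:outage}, the change in flow is the flow in $\G-S$ caused by a transfer of magnitude at most $1$ across each line of $S$. By Lemma~\ref{lem:base}, it suffices to bound this change by an absolute constant.

By (F2), the change on a bundle is at most $k$. It is shared equally by at least $M/2$ lines, so each of them changes by at most $1$. It remains to consider the single line of a closed switch. Let this switch lie in stage $j$, where $j=t+1$ stands for $g$. We add up the effects of the transfers.

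A unit transfer across a bundle creates angle differences of at most $2/M$, by (F4). All lines have unit susceptance, so the outaged bundle lines contribute at most $2k/M\le1$ in total. An outage of the single line of $g$ contributes at most $1$, by (F2).

Every remaining transfer is across the single line of an open switch in some stage. The rest of that switch is a dangling chain, so the other links see the same transfer between the two ends of the switch. Group these transfers by stage. Group $i$ has total magnitude at most $7\nu_i$.

\emph{The group $i=j$.} It injects at most $2$ at a selector, $7$ at a literal and $2\nu_j$ at $a_j$, in magnitude, and nothing at the inputs. The earlier stages act as one link between the inputs, and the later part acts as a termination. By Lemma~\ref{lem:spread}(ii) with $F=7$, the contribution is at most $280$.

\emph{A group $i<j$.} By (F2), it sends at most $7\nu_i$ through the termination of stage $i$. From there on, \eqref{eq:rec} and Lemma~\ref{lem:gain}(i) apply. By \eqref{eq:link}, or by the bound on the share of $g$ if $j=t+1$, the contribution is at most
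\[
\frac{40\cdot7\nu_i\,\sigma^{2(j-1-i)}}{\nu_j}\le560\,\sigma^{j-i-2}.
\]
The sum over $i<j$ is at most $560/(\sigma(1-\sigma))$.

\emph{A group $i>j$.} The effective susceptance between the inputs of stage $i$ is at least $W_i/4$. By (F4), the group creates an angle difference of at most $28\nu_i/W_i$ between them. By (F1), this also bounds all angle differences in earlier stages. A link of stage $j$ has susceptance at most $R^4W_j/\nu_j$, and $\nu_i\le\nu_j$. The contribution is thus at most $28R^{4-5(i-j)}$, and the sum over $i>j$ is at most $1$.

Adding the intact flow, which is at most $1$, we obtain
\[
\rho_k(\G)\le C:=284+\frac{560}{\sigma(1-\sigma)}.
\]
This constant does not depend on $\epsilon$.

\subsection{Proof of Theorem~\ref{thm:loss}}
The network has no bridge, so $f_e(\bchi_e)<1$ for every $e$. Fix $\mathbf p$ and $S$, and write $f_e=f_e(\mathbf p)$. For $e\in S$, let $y_e$ be the post-outage angle difference across $e$. The post-outage angles are those of the intact network under the injection $\mathbf p+\sum_{e\in S}y_e\bchi_e$. With $z_e:=(1-f_e(\bchi_e))y_e$, this gives
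\begin{align}
z_e&=f_e+\sum_{e'\in S\setminus\{e\}}L_{ee'}z_{e'}, && e\in S,\label{eq:z}\\
f_h^S(\mathbf p)&=f_h+\sum_{e\in S}L_{he}z_e, && h\notin S.\label{eq:fh}
\end{align}

\textbf{Upper bound.} We may assume $\Lambda_k<1$. If all $|f_e|\le1$ and $|S|\le k$, then \eqref{eq:z} gives $\|\mathbf z\|_\infty\le1/(1-\Lambda_k)$. By \eqref{eq:fh}, $|f_h^S(\mathbf p)|\le1/(1-\Lambda_k)$. Lemma~\ref{lem:base} now gives $1-1/\rho_k(\G)\le\Lambda_k$.

\textbf{Lower bound.} Put $\Lambda_0:=0$ and $\zeta:=\min\{1,\Lambda_k\}$. Let $j\le k$ be the least index with $\Lambda_j\ge1/4$, or $j=k$ if there is none. Then $\Lambda_{j-1}<1/4$ and $\Lambda_j\ge\zeta/4$. Choose a line $h=(u,v)$ and a set $T$ of at most $j$ other lines, each with $L_{he}\ne0$, such that $\sum_{e\in T}|L_{he}|=\Lambda_j$.

Set $\theta_u=1$ and $\theta_v=0$, and choose all other angles independently and uniformly from $\{0,1\}$. The resulting injection $\mathbf p$ respects all intact limits and has $f_h=1$.

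Let $\psi$ be the angles of the unit transfer from $u$ to $v$. By (F4), for $e=(x,x')\in T$ the sign of $L_{he}$ is that of $\psi_x-\psi_{x'}$. By (F1), $\psi$ is largest at $u$ and smallest at $v$. So the end of $e$ with the larger $\psi$ is not $v$, and the other end is not $u$. Hence $f_e=\mathrm{sign}(L_{he})$ with probability at least $1/4$.

Let $S$ consist of the lines of $T$ for which this happens. For some choice of angles, $\sum_{e\in S}|L_{he}|\ge\Lambda_j/4$. Since $|S|\le j$ and $\Lambda_{j-1}<1/4$, equation \eqref{eq:z} gives $\|\mathbf z\|_\infty\le4/3$ and $|z_e-f_e|\le1/3$. By Lemma~\ref{lem:base} and \eqref{eq:fh},
\[
\rho_k(\G)\ge f_h^S(\mathbf p)\ge1+\frac23\cdot\frac{\Lambda_j}4\ge1+\frac{\zeta}{24}.
\]
Therefore $1-1/\rho_k(\G)\ge\zeta/(24+\zeta)\ge\zeta/25$.

\end{document}
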